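\documentclass[12pt]{amsart}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb}

\title{The exact rate of normal approximation in the smoothness test for a density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\tilde{\sigma}_j}
\newenvironment{pf}{\par\noindent\textbf{Proof}:}{\hfill$\square$\par\medskip}

\begin{document}

\begin{abstract}
The smoothness test of \'Cmiel, Dziedziul and Wolnik rests on a normal approximation for an estimator of the energy of a density at one wavelet level. For a piecewise-smooth density of index $m$ they bounded the error by $O(n^{-1/(4m+6)})$, under a sign condition on the wavelet and after an enrichment of the sample. Here the error is shown to be $O(n^{-1/(2m+3)})$, with an exponent that cannot be improved. The sign condition is removed, so the result holds for every regular compactly supported orthonormal wavelet. If the estimator is divided by its exact standard deviation, no enrichment is needed, and Edgeworth expansions of every order hold whichever Hoeffding component dominates. A data-driven critical value with second-order accuracy is derived.
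\end{abstract}

\maketitle

\section{Introduction}

Estimators of the Besov smoothness of a density were constructed from histograms in \cite{DKW} and from wavelets in \cite{DC}. The second construction uses the decay of $\theta_j=\|Q_jf\|_2^2$, where $Q_j$ is the orthogonal projection onto the wavelets of level $j$. Suppose that $f$ is piecewise-smooth with index $m$, so that $f^{(m)}$ is the lowest derivative with a jump. Then $\theta_j$ is expected to be of order $2^{-j(2m+1)}$. \'Cmiel, Dziedziul and Wolnik \cite{CDW} turned this into a test for $m$. They studied an unbiased estimator $L_{n,j}$ of $\theta_j$ (see \eqref{L}) and the variable
\[
Z_{n,j}=\frac{\sqrt n}{2\ts}\,(L_{n,j}-\theta_j),\qquad \ts^2=\Var Q_jf(X_1).
\]
Let $\Phi$ be the standard normal distribution function and put $d_K(Y)=\sup_z|P(Y\le z)-\Phi(z)|$. Their main theorem \cite[Theorem 6.2]{CDW} states that, for large $j$,
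\begin{equation}\label{old}
d_K(Z_{n,j})^2\le Cn^{-1/(2m+3)}\qquad\text{if }n\ge C_12^{j(2m+3)}.
\end{equation}
It has two further hypotheses. The wavelet, supported on $[0,S]$, must have no zero in some interval $(0,1+\delta]$; this is reported there for the Daubechies wavelets DB2--DB20. The sample must also be enriched, that is, $f$ is mixed with a smooth density which is positive on the support of $f$.

In this paper we find the true size of the error in \eqref{old} and examine both hypotheses. The hypothesis on the wavelet turns out to be superfluous. Its role is to prevent all coefficients of a truncated power at one level from vanishing together. We prove that this never happens for a regular compactly supported orthonormal wavelet (Theorem \ref{wavelet}). For every such wavelet and every enriched density of index $m\ge1$ we then obtain
\begin{equation}\label{new}
d_K(Z_{n,j})\asymp\min\Big\{1,\ \frac{2^{j(2m+2)}}{n}+\frac{2^{j(m+1/2)}}{\sqrt n}\Big\}
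\end{equation}
for all $n\ge 2$ and all large $j$ (Theorem \ref{main}). For $m=0$ the upper bound and the sharpness of the first term still hold, while the sharpness of the second term is proved only for a sufficiently strong enrichment. For every $m\geq 0$ it follows that \eqref{old} holds \emph{without the square}, that the resulting exponent is optimal, and that $Z_{n,j}$ is asymptotically standard normal exactly when $n2^{-j(2m+2)}\to\infty$.

The enrichment cannot be dropped for $Z_{n,j}$ (Example \ref{ex}), but it can be dropped for
\[
W_{n,j}=\frac{L_{n,j}-\theta_j}{\sqrt{\Var L_{n,j}}}.
\]
Let $\Phi_p$ be the Edgeworth expansion of $W_{n,j}$ with $p$ correction terms, so that $\Phi_0=\Phi$. Theorem \ref{edge} gives
\begin{equation}\label{newedge}
\sup_z|P(W_{n,j}\le z)-\Phi_p(z)|\le C_p\bigg(\frac1{\sqrt{2^j+n\ts^2}}+\frac{2^{j/2}}{n}\bigg)^{p+1}
\end{equation}
for every $p\ge0$, where for $p\ge1$ we assume $2^j\ge\log^2n$. The density only has to be bounded, and bounded away from zero on some interval. Thus asymptotic normality extends from $2^j\le Cn^{1/(2m+3)}$ to $2^j=o(n^2)$. In the last section we use \eqref{newedge} and a second sample to construct a critical value that does not involve $f$. Its error is $O(n^{-2/(2m+3)})$ for enriched densities when $n\asymp2^{j(2m+3)}$.

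We now relate these results to the general theory of U-statistics whose kernels depend on $n$. Central limit theorems go back to \cite{Hall} and \cite{JJ}. Wavelet projection kernels with $n\ll2^j\ll n^2$ are treated, without a rate, in \cite{RLTV}. General upper bounds for the normal approximation are given in \cite{DP}, \cite{PrS}, \cite{IK} and \cite{PaS}. The case $p=0$ of \eqref{newedge} is a bound of that kind, and we regard it as the least new part of the paper. That a small quadratic part can enter the error through its variance, rather than its standard deviation, was shown in \cite{BJZ}. Matching lower bounds for certain Poisson functionals appear in \cite{AP}.

The Edgeworth expansions of \cite{BGZ} and \cite{BeGZ} require a dominant linear part satisfying Cram\'er's condition. The closest work to \eqref{newedge} that we know is \cite{CFJM}. It allows kernels varying with $n$, but keeps both requirements and leaves departures from asymptotic linearity for future research. Low-order expansions for kernel test statistics in regression are given in \cite{FL} and \cite{GG}. In \eqref{newedge} the order is arbitrary, the linear part may have any size including zero, and no Cram\'er condition is imposed on it.

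Several of our tools are borrowed. These are the periodization of Fourier transforms (see \cite{BDR}), the method of cumulants \cite{SS}, the symmetrization of characteristic functions of quadratic statistics (see \cite{BG}), and conditioning on a part of the sample (as in \cite{BGZ}).

\section{Wavelet basis}

We fix a regular wavelet basis. This means a real scaling function $\phi$ of an orthonormal multiresolution analysis and its wavelet $\psi$, both compactly supported and of class $C^1$. Every $r$-regular basis of \cite{CDW} is of this kind. We write
\[
J=2^j,\qquad \psi_{j,k}(x)=J^{1/2}\psi(Jx-k),\qquad \phi_{j,k}(x)=J^{1/2}\phi(Jx-k),
\]
and $a\asymp b$ means that $a/b$ lies between two positive constants.

The following facts can be found in \cite[Chapters 5 and 6]{D}. After integer shifts of $\phi$ and $\psi$,
\[
\phi=\sum_{k=0}^Sb_k\phi_{1,k},\qquad b_0b_S\ne0,\qquad \supp\psi\subset[0,S],
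\]
and $[0,S]$ is the smallest interval containing $\supp\phi$. We put $b_k=0$ for the remaining $k$. We have $S>1$, because $S=1$ gives the discontinuous Haar basis. With $\hat\phi(u)=\int\phi(x)e^{-iux}dx$,
\[
|\hat\phi(0)|=1,\qquad\sum_{l\in\Z}|\hat\phi(u+2\pi l)|^2=1,\qquad|\hat\phi(u/2)|^2=|\hat\phi(u)|^2+|\hat\psi(u)|^2 .
\]
Let $d$ be the largest integer such that $\int x^k\psi(x)dx=0$ for $0\le k\le d$. Telescoping the last identity gives, as $u\to0$,
\begin{equation}\label{tail}
\sum_{l\ne0}|\hat\phi(u+2\pi l)|^2=1-|\hat\phi(u)|^2=\sum_{i\ge0}|\hat\psi(2^{-i}u)|^2=O(u^{2d+2}).
\end{equation}

For $0\le m\le d$ define
\[
\omega_m(t)=\sum_{k\in\Z}\Big(\frac1{m!}\int_t^\infty(x-t)^m\psi(x-k)\,dx\Big)^2,\qquad\omega_m^*=\min_t\omega_m(t).
\]
Only the terms with $k<t<k+S$ can be nonzero. Hence $\omega_m$ is continuous and $1$-periodic, and the minimum is attained.

\begin{thm}\label{wavelet}
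For every regular wavelet basis and every $0\le m\le d$ we have $\omega_m^*>0$.
\end{thm}
\begin{pf}
Suppose that $\omega_m(t)=0$. We shall show that a B-spline is then a combination of translates of $\phi$, and compare supports. Let $H^+(x)=(x-t)^m1_{\{x>t\}}$ and $H^-(x)=(x-t)^m1_{\{x<t\}}$. Both functions are orthogonal to all $\psi_{0,k}$, the second one because $m\le d$. Put $c_k^\pm=\langle H^\pm,\phi_{0,k}\rangle$. Then
\[
c_k^++c_k^-=A(k):=\int(x+k-t)^m\phi(x)\,dx,
\]
and $A$ is a nonzero polynomial of degree $m$. Since $c^+_k=0$ for $k\le t-S$ and $c^-_k=0$ for $k\ge t$, there is a least $k_0$ with $c^+_{k_0}\ne0$ and a greatest $k_1$ with $c^-_{k_1}\ne0$.

The function $\phi_{1,l}-\sum_kb_{l-2k}\phi_{0,k}$ is a finite combination of the $\psi_{0,k}$. Therefore $\langle H^\pm,\phi_{1,l}\rangle=\sum_kb_{l-2k}c_k^\pm$, and in particular
\[
\langle H^+,\phi_{1,2k_0}\rangle=b_0c^+_{k_0}\ne0,\qquad\langle H^-,\phi_{1,2k_1+S}\rangle=b_Sc^-_{k_1}\ne0 .
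\]
The support of $\phi_{1,2k_0}$ ends at $k_0+S/2$, and that of $\phi_{1,2k_1+S}$ begins at $k_1+S/2$. Thus $k_1+S/2<t<k_0+S/2$, so $k_1<k_0$. Consequently
\begin{equation}\label{trunc}
c_k^+=0\quad\text{for }k<k_0,\qquad c_k^+=A(k)\quad\text{for }k\ge k_0 .
\end{equation}

Consider the B-spline $B=\frac1{m!}\sum_{i=0}^{m+1}(-1)^i\binom{m+1}{i}H^+(\cdot-i)$. It is positive on $(t,t+m+1)$, vanishes outside the closure of this interval, and satisfies $|\hat B(u)|=|2\sin(u/2)/u|^{m+1}$. Its coefficients
\[
p_k=\langle B,\phi_{0,k}\rangle=\frac1{m!}\sum_{i=0}^{m+1}(-1)^i\binom{m+1}{i}c^+_{k-i}
\]
are differences of order $m+1$. By \eqref{trunc} they vanish unless $k_0\le k\le k_0+m$. Periodization gives, almost everywhere,
\begin{align*}
p(u)&:=\sum_kp_ke^{-iku}=\sum_l\hat B(u+2\pi l)\overline{\hat\phi(u+2\pi l)},\\
\mathcal E(u)&:=\sum_{|k|\le m}\langle B,B(\cdot-k)\rangle e^{-iku}=\sum_l|\hat B(u+2\pi l)|^2 .
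\end{align*}
We have $\sum_{l\ne0}|\hat B(u+2\pi l)|^2=O(u^{2m+2})$. By \eqref{tail} and the Cauchy--Schwarz inequality, $p(u)=\hat B(u)\overline{\hat\phi(u)}+O(u^{2m+2})$. Using \eqref{tail} again,
\[
|p(u)|^2=|\hat B(u)|^2+O(u^{2m+2})=\mathcal E(u)+O(u^{2m+2}).
\]
So $\mathcal E-|p|^2$ is a trigonometric polynomial of degree at most $m$ with a zero of order greater than $2m$. It must vanish identically.

Comparing constant terms gives $\sum_kp_k^2=\|B\|_2^2$, whence $B=\sum_{k=k_0}^{k_0+m}p_k\phi_{0,k}$. Comparing the coefficients of $e^{-imu}$ gives $p_{k_0}p_{k_0+m}=\langle B,B(\cdot-m)\rangle>0$. The smallest interval containing $\supp B$ is therefore $[k_0,k_0+m+S]$. Its length is $m+1$, so $S=1$, a contradiction.
\end{pf}

\begin{remark}
Regularity was used only to exclude the Haar basis, which is a true exception: there $\omega_0(0)=0$.
\end{remark}

For a bounded density $f$ we use the notation
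\[
\beta_{jk}=\langle f,\psi_{j,k}\rangle,\qquad G_j(x,y)=\sum_k\psi_{j,k}(x)\psi_{j,k}(y),\qquad Q_jf(x)=\int G_j(x,y)f(y)\,dy,
\]
so that $\theta_j=\sum_k\beta_{jk}^2$ and $\ts^2=\int(Q_jf)^2f-\theta_j^2$. Since $G_j(x,y)=JG_0(Jx,Jy)$,
\begin{equation}\label{kernel}
|G_j(x,y)|\le CJ\,1_{\{|x-y|<S/J\}},\qquad C_\psi:=\sup_x\int|G_j(x,y)|\,dy<\infty,
\end{equation}
and $C_\psi$ does not depend on $j$.

\section{Piecewise-smooth functions}

Theorem \ref{wavelet} lets us determine the order of $\theta_j$ and $\ts^2$ in any regular basis. We use the following notion from \cite{CDW}.

\begin{definition}
A compactly supported function $f$ is piecewise-smooth with index $id(f)=m$ if:
\begin{itemize}
\item $f\in C^{m-1}(\R)$ when $m\ge1$;
\item finitely many points divide $\R$ into intervals, on the closure of each of which $f$ has a $C^{m+1}$ extension;
\item $\Delta(a):=f^{(m)}(a+)-f^{(m)}(a-)\ne0$ for at least one of these points $a$.
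\end{itemize}
The points with $\Delta(a)\ne0$ are called defects.
\end{definition}

\noindent With $a$ running over the defects, put
\[
f_*=\min_a\min\{f(a-),f(a+)\},\qquad\delta_f=\max_a|f(a+)-f(a-)|.
\]
Thus $\delta_f=0$ if $m\ge1$. The order of $\theta_j$ in the next lemma was obtained in \cite{DC} and \cite{CDW} under their sign condition.

\begin{lemma}\label{ps}
Let $f$ be a piecewise-smooth density with $id(f)=m\le d$. Then, as $j\to\infty$,
\begin{equation}\label{theta}
\theta_j=J^{-2m-1}\Big(\sum_a\Delta(a)^2\omega_m(Ja)+O(J^{-1})\Big)\asymp J^{-2m-1},
\end{equation}
\begin{equation}\label{limits}
\liminf\ts^2/\theta_j\ge f_*,\qquad\limsup\|Q_jf\|_\infty\le C_\psi\delta_f .
\end{equation}
In particular, if $f_*>0$ then $\ts^2\asymp J^{-2m-1}$.
\end{lemma}
\begin{pf}
If $\supp\psi_{j,k}$ contains no division point, Taylor's formula and the vanishing moments give $\beta_{jk}=O(J^{-m-3/2})$. Only $O(J)$ coefficients are nonzero, so these indices contribute $O(J^{-2m-2})$ to $\theta_j$. Near a division point $a$, the function $f$ is the sum of a polynomial of degree at most $m$, of $\Delta(a)(x-a)^m1_{\{x>a\}}/m!$, and of a term $O(|x-a|^{m+1})$. For the at most $S+1$ indices with $k\le Ja\le k+S$ this gives
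\[
\beta_{jk}=\frac{\Delta(a)}{m!\,J^{m+1/2}}\int_{Ja}^\infty(x-Ja)^m\psi(x-k)\,dx+O(J^{-m-3/2}).
\]
Summing the squares and applying Theorem \ref{wavelet}, we get \eqref{theta}.

Let $0<c<f_*$ and let $U$ be a neighbourhood of the defects on which $f\ge c$ almost everywhere. By Bessel's inequality in $L^2(U)$ and the computation above,
\[
\int(Q_jf)^2f\ge c\sum_{k:\ \supp\psi_{j,k}\subset U}\beta_{jk}^2=(c+o(1))\theta_j .
\]
Since $\theta_j^2=o(\theta_j)$, the first part of \eqref{limits} follows. Next, $\int G_j(x,y)dy=0$, so $|Q_jf(x)|$ is at most $C_\psi$ times the essential oscillation of $f$ on $[x-S/J,x+S/J]$. This proves the second part. The last assertion follows because $\ts^2\le\|f\|_\infty\theta_j$.
\end{pf}

\section{Smoothness estimator}\label{sest}

Let $X_1,\dots,X_n$, $n\ge2$, be independent with density $f$. The smoothness estimator of \cite{CDW} is $-(2j)^{-1}\log_2L_{n,j}$, where
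\begin{equation}\label{L}
L_{n,j}=\frac2{n(n-1)}\sum_{i<l}G_j(X_i,X_l).
\end{equation}
In this section we bound the cumulants of $L_{n,j}$. No smoothness of $f$ is needed.

\begin{definition}
For $M\ge1$, the class $\mathcal D(M)$ consists of the densities $f$ such that $f\le M$ on $\R$ and $f\ge1/M$ on some interval $I$ of length $1/M$.
\end{definition}

\noindent Every piecewise-smooth density belongs to some $\mathcal D(M)$. In Sections \ref{sest}--\ref{sdist} we assume that $f\in\mathcal D(M)$ and $j\ge j_0$, where $j_0=j_0(\psi,M)\ge 1$ is large enough. The positive constants $c,C$ there depend only on $\psi$, $M$ and their subscripts.

Put $g=Q_jf-\theta_j$ and $h(x,y)=G_j(x,y)-g(x)-g(y)-\theta_j$, and write $g_i=g(X_i)$, $h_{il}=h(X_i,X_l)$. Then $\E g_1=0$, $\E h(x,X_1)=0$, and Hoeffding's decomposition reads
\[
T:=\frac n2(L_{n,j}-\theta_j)=\sum_ig_i+\frac1{n-1}\sum_{i<l}h_{il}.
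\]
Let $K_k$ be the $k$-th cumulant of $T$. A product of the variables $g_i,h_{il}$ has mean zero if some index occurs in it exactly once. Hence
\begin{align}
K_2&=n\E g_1^2+\frac n{2(n-1)}\E h_{12}^2,\label{K2}\\
K_3&=n\E g_1^3+3n\E g_1g_2h_{12}+\frac{3n}{n-1}\E g_1h_{12}^2+\frac{n\,\E h_{12}^3}{2(n-1)^2}+\frac{n(n-2)}{(n-1)^2}\E h_{12}h_{23}h_{13}.\label{K3}
\end{align}
We set
\[
v=\sqrt{K_2},\qquad W=W_{n,j}=T/v,\qquad\kappa_k=K_k/v^k,\qquad\rho=1+J/n,\qquad\eps=\rho/v .
\]

\begin{lemma}\label{basic}
We have $|g|\le C$, $|h|\le CJ$, $\sup_x\E|h(x,X_1)|\le C$ and $\E h_{12}^2\asymp J$. Moreover
\[
v^2\asymp J+n\ts^2,\qquad\eps\asymp(J+n\ts^2)^{-1/2}+\sqrt J/n .
\]
\end{lemma}
\begin{pf}
The first three bounds follow from \eqref{kernel} and $\theta_j\le M$. They imply $\E h_{12}^2\le CJ$. At least $cJ$ of the functions $\psi_{j,k}(x)\psi_{j,k}(y)$ are supported in $I^2$, so Bessel's inequality gives
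\[
\E G_j(X_1,X_2)^2\ge M^{-2}\iint_{I^2}G_j^2\ge cJ .
\]
As $G_j-h$ is bounded, $\E h_{12}^2\ge cJ$ for $j\ge j_0$. Now \eqref{K2} gives the order of $v^2$. If $J\le n$, then $\eps\asymp1/v$ and $\sqrt J/n\le n^{-1/2}\le C/v$. If $J>n$, then $v^2\asymp J$ and $\eps\asymp\sqrt J/n\ge J^{-1/2}$.
\end{pf}

A \emph{diagram} $\Gamma$ is a nonempty finite list, with repetitions allowed, of marks $\{i\}$ and edges $\{i,l\}$, $i\ne l$. We put $Y_{\{i\}}=g_i$, $Y_{\{i,l\}}=h_{il}$ and $I(\Gamma)=\E\prod_{e\in\Gamma}Y_e$. We view $\Gamma$ as a multigraph on the indices that occur in it. Its cycle rank is
\[
\gamma(\Gamma)=\#\text{edges}-\#\text{vertices}+\#\text{components}.
\]

\begin{lemma}\label{diagram}
If $\Gamma$ has $k$ members and cycle rank $\gamma$, then $|I(\Gamma)|\le C^kJ^\gamma$. If $\gamma=0$, then also $|I(\Gamma)|\le C^k\ts^2$.
\end{lemma}
\begin{pf}
Since $I$ is multiplicative and $\gamma$ is additive over components, we may assume that $\Gamma$ is connected. Choose a spanning tree. Bound the other $\gamma$ edges by $CJ$ and the marks by $C$. Then integrate out the leaves one at a time, using $\E|h(x,X_1)|\le C$. This gives the first bound.

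Let $\gamma=0$. If some vertex lies in only one member, then $I(\Gamma)=0$. Otherwise there are at least two marks, because a tree either has two leaves or is a single vertex. Call them $\{i\}$ and $\{l\}$, possibly with $i=l$, and use $|g_ig_l|\le(g_i^2+g_l^2)/2$. In the two resulting terms integrate out the leaves towards the root $i$ or $l$, respectively. The last integration gives $\E g_1^2=\ts^2$.
\end{pf}

\begin{proposition}\label{cum}
For every $k\ge2$,
\[
|K_k|\le(Ck^3)^k(J+n\ts^2)\rho^{k-2},\qquad\text{and hence}\qquad|\kappa_k|\le(Ck^3)^k\eps^{k-2}.
\]
The $k$-th cumulant of $(n-1)^{-1}\sum_{i<l}h_{il}$ is at most $(Ck^3)^kJ\rho^{k-2}$ in absolute value.
\end{proposition}
\begin{pf}
By multilinearity, $K_k$ is the sum of $(n-1)^{-b}\operatorname{cum}(Y_{e_1},\dots,Y_{e_k})$ over all diagrams $\Gamma=(e_1,\dots,e_k)$ with vertices in $\{1,\dots,n\}$, where $b$ is the number of edges. By independence only connected diagrams contribute. The joint cumulant equals
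\[
\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{\Gamma'\in\Pi}I(\Gamma'),
\]
where $\Pi$ runs over the partitions of the list $\Gamma$, and $\sum_\Pi(|\Pi|-1)!\le k^k$. Edge-disjoint subgraphs have linearly independent cycle spaces, so $\sum_{\Gamma'\in\Pi}\gamma(\Gamma')\le\gamma:=\gamma(\Gamma)$. By Lemma \ref{diagram} the joint cumulant is bounded by $(Ck)^kJ^\gamma$, and by $(Ck)^k\ts^2$ if $\gamma=0$.

Up to a relabelling of vertices there are at most $(4k^2)^k$ diagrams. A connected one with $V$ vertices has at most $n^V$ labellings, and $n^V(n-1)^{-b}\le2^kn^{1-\gamma}$. Its total contribution is thus at most $(Ck)^kn\ts^2$ if $\gamma=0$, and at most $(Ck)^kJ(J/n)^{\gamma-1}$ otherwise. In the latter case $V\ge2$, so $\gamma-1=b-V\le k-2$. This proves the first bound. For the last assertion only diagrams without marks occur, and those with $\gamma=0$ contribute zero.
\end{pf}

Our lower bounds rely on the next estimate.

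\begin{lemma}\label{third}
If $n\ge3$ and $\theta_j>0$, then
\[
K_3\ge n\ts^2\big(3\ts^2/\theta_j-\|g\|_\infty\big)+\big(c-C\|g\|_\infty\big)J .
\]
\end{lemma}
\begin{pf}
Consider the vectors $\beta=(\beta_{jk})_k$ and $\zeta_i=(\psi_{j,k}(X_i)-\beta_{jk})_k$ in $\ell^2$, and let $\Sigma$ be the covariance operator of $\zeta_1$. Then $g_i=\langle\beta,\zeta_i\rangle$ and $h_{il}=\langle\zeta_i,\zeta_l\rangle$. Also $\tr\Sigma\le CJ$ and $\tr\Sigma^2=\E h_{12}^2\ge cJ$. By the Cauchy--Schwarz inequality,
\[
\E g_1g_2h_{12}=|\Sigma\beta|^2\ge\frac{\langle\Sigma\beta,\beta\rangle^2}{|\beta|^2}=\frac{\ts^4}{\theta_j},\qquad
\E h_{12}h_{23}h_{13}=\tr\Sigma^3\ge\frac{(\tr\Sigma^2)^2}{\tr\Sigma}\ge cJ .
\]
Further, $\E h_{12}^3=|\E\zeta_1^{\otimes3}|^2\ge0$, $|\E g_1^3|\le\|g\|_\infty\ts^2$ and $|\E g_1h_{12}^2|\le C\|g\|_\infty J$. Insert these bounds in \eqref{K3}.
\end{pf}

\section{Characteristic function}

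In this section we estimate $\E e^{itW}$. At high frequencies the decay comes from the quadratic part, whatever the linear part is. We begin with a single dyadic cell.

\begin{lemma}\label{cell}
Let $U_1,\dots,U_N$, $N\ge2$, be independent and uniform on $[0,1]$. For $\tau\in\R$ and a measurable real function $F$ put $Y=\tau\sum_{i<l}G_0(U_i,U_l)+\sum_iF(U_i)$. Then
\[
|\E e^{iY}|\le1-c\min\{\tau^2N^2,1\},
\]
where $c\in(0,1)$ depends only on $\psi$.
\end{lemma}
\begin{pf}
For $u\in[0,1]$ let $\Psi(u)=(\psi(u+k))_{0\le k<S}$, so that $G_0(u,u')=\langle\Psi(u),\Psi(u')\rangle$. Let $\mathcal V$ be the span of the differences $\Psi(u)-\Psi(u')$. It is nontrivial, since $\psi$ is not piecewise constant. Put $\chi(w)=\E e^{i\langle w,\Psi(U_1)\rangle}$. We first show that
\begin{equation}\label{cramer}
1-|\chi(w)|^2\ge c\min\{|w|^2,1\},\qquad w\in\mathcal V.
\end{equation}
The map $e\mapsto\max_u|\langle e,\Psi'(u)\rangle|$ is a norm on $\mathcal V$, and $\Psi'$ is uniformly continuous. Hence for each unit vector $e\in\mathcal V$ there is an interval of length $c$ on which $c\le|\langle e,\Psi'\rangle|\le C$. The law of $\langle e,\Psi(U_1)\rangle$ therefore dominates $C^{-1}$ times Lebesgue measure on an interval of some fixed length $c_1$. For $w=re$ this gives \eqref{cramer}:
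\[
1-|\chi(w)|^2\ge C^{-2}\int_0^{c_1}\!\!\int_0^{c_1}\big(1-\cos r(y-y')\big)\,dy\,dy'\ge c\min\{r^2,1\}.
\]

Split the indices into sets $A$ and $B$, each of size at least $N/3$. Let $Y'$ arise from $Y$ on replacing the $U_l$, $l\in B$, by independent copies $U_l'$, and put $R=\sum_{l\in B}(\Psi(U_l)-\Psi(U'_l))\in\mathcal V$. The variables $U_i$, $i\in A$, enter $Y-Y'$ only through $\tau\sum_{i\in A}\langle\Psi(U_i),R\rangle$. Conditioning on them and using the Cauchy--Schwarz inequality, we get
\[
|\E e^{iY}|^2\le\E e^{i(Y-Y')}\le\E|\chi(\tau R)|^{|A|}.
\]
Since $\E|R|^2\ge cN$ and $\E|R|^4\le CN^2$, the Paley--Zygmund inequality gives $P(|R|^2\ge cN)\ge c$. On this event \eqref{cramer} yields
\[
|\chi(\tau R)|^{|A|}\le\exp(-cN\min\{\tau^2N,1\})\le1-c\min\{\tau^2N^2,1\},
\]
and the lemma follows.
\end{pf}

\begin{lemma}\label{quad}
For all real $s$ we have $|\E e^{isT}|\le\exp(-cJ\min\{s^2,\rho^{-2}\})$.
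\end{lemma}
\begin{pf}
Choose $D\ge cJ$ dyadic intervals $I_1,\dots,I_D\subset I$ of length $1/J$, at mutual distances at least $S/J$. With $p_0=1/(MJ)$ we can write
\[
f=\sum_{a=1}^Dp_0\,J1_{I_a}+(1-Dp_0)f_0,
\]
where $f_0$ is a density. Generate each $X_i$ by first drawing a label in $\{0,\dots,D\}$ from this mixture. Let $N_a$ be the number of points with label $a$.

Condition on all labels and on the points with label $0$. By \eqref{kernel}, $G_j$ vanishes on $I_a\times I_{a'}$ for $a\ne a'$. So by \eqref{L}, $sT$ is a constant plus $D$ independent terms. After rescaling, the $a$-th term has the form of Lemma \ref{cell} with $N=N_a$ and $\tau=sJ/(n-1)$. Thus
\[
|\E e^{isT}|\le\E\prod_{a=1}^D H(N_a),\qquad H(N)=1-c\min\{\tau^2N^2,1\}1_{\{N\ge2\}}.
\]
Multinomial counts are negatively associated \cite{JP}, so the mean of a product of nonnegative nonincreasing functions of distinct counts is at most the product of the means. Hence $|\E e^{isT}|\le(\E H(N_1))^D$.

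The event $N_1\ge\max\{2,np_0/4\}$ has probability at least $c\rho^{-2}$. For $np_0>8$ this follows from Chebyshev's inequality. For $np_0\le8$ it follows from $P(N_1=2)\ge c(np_0)^2$. On this event $|\tau|N_1\ge c|s|\rho$. Therefore $\E H(N_1)\le1-c\min\{s^2,\rho^{-2}\}$.
\end{pf}

When $n\ts^2$ is much larger than $J$, we also need the decay produced by the linear part.

\begin{lemma}\label{lin}
There is a constant $s_0\in(0,1]$ such that for $|s|\le s_0$ and all integers $k\ge1$ and $J\le q\le n$,
\[
|\E e^{isT}|\le C_k\Big(e^{-cqs^2\ts^2}+e^{-cn\ts^2/J}+\big(|s|\sqrt J\,q/n\big)^k\Big).
\]
\end{lemma}
\begin{pf}
Write $T=\sum_{i\le q}(g+w)(X_i)+B+T'$, where
\[
w(x)=\frac1{n-1}\sum_{l>q}h(x,X_l),\qquad B=\frac1{n-1}\sum_{i<l\le q}h_{il},
\]
and $T'$ depends only on $X_{q+1},\dots,X_n$. Let $\|w\|$ be the norm of $w$ in $L^2(f\,dx)$. By Lemma \ref{basic}, $\E\|w\|^2\le CJ/n$, and changing one $X_l$ changes $\|w\|$ by at most $C\sqrt J/n$. The bounded differences inequality \cite{McD} gives $P(\|w\|>\E\|w\|+x)\le e^{-cnx^2/J}$ for $x>0$. It follows that
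\begin{equation}\label{bad}
P(\|w\|>\ts/4)\le Ce^{-cn\ts^2/J},
\end{equation}
the bound being trivial when $n\ts^2/J$ is below a constant.

Fix $X_{q+1},\dots,X_n$ with $\|w\|\le\ts/4$; expectations are now conditional. Choose $s_0$ so that $2s_0|g|\le1$. From $1-\cos x\ge x^2/3$ for $|x|\le1$ we get
\[
\Var e^{isg_1}=\E\big(1-\cos s(g_1-g_2)\big)\ge\tfrac23s^2\ts^2 .
\]
Since $|e^{is(g+w)}-e^{isg}|\le|sw|$, the variable $e^{is(g+w)(X_1)}$ has variance $\lambda\ge s^2\ts^2/4$. The squared modulus of its mean is $1-\lambda$.

Let $\Xi=\prod_{i\le q}e^{is(g+w)(X_i)}$. Write each factor as its mean plus a centred variable and expand. Let $\Xi'$ be the sum of the terms with at most $2k$ centred factors. The terms are orthogonal, so $\E|\Xi-\Xi'|^2\le1$ and
\[
\E|\Xi'|^2=\sum_{a\le2k}\binom qa\lambda^a(1-\lambda)^{q-a}\le4^k(1-\lambda/2)^q .
\]
Moreover $\Xi-\Xi'$ is orthogonal to every function of at most $2k$ of the variables, and hence to $1,B,\dots,B^{k-1}$. Taylor's formula for $e^{isB}$ now gives
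\[
|\E\,\Xi e^{isB}|\le2^ke^{-q\lambda/4}+|s|^k(\E B^{2k})^{1/2}.
\]
Apply the last part of Proposition \ref{cum} with sample size $q\ge J$. The centred variable $(n-1)B/(q-1)$ has $r$-th cumulant at most $C_rJ$ in absolute value, so its moment of order $2k$ is at most $C_kJ^k$. Thus $\E B^{2k}\le C_k(\sqrt J\,q/n)^{2k}$. Together with \eqref{bad} this proves the lemma.
\end{pf}

From now on $\Lambda=\eps^{-1/24}$.

\begin{proposition}\label{high}
Let $K\ge1$ and let $\eps$ be sufficiently small. Then $|\E e^{itW}|\le C_K\eps^K$ for $\Lambda\le|t|\le s_0/\eps$. If $J\ge\log^2n$, the same bound holds for all $|t|\ge\Lambda$.
\end{proposition}
\begin{pf}
Put $s=t/v$. First let $|t|\le s_0/\eps$, that is, $|s|\le s_0/\rho$. If $Js^2\ge\Lambda$, Lemma \ref{quad} gives the bound $e^{-c\Lambda}$.

If $Js^2<\Lambda$, then $v^2=t^2/s^2>\Lambda J$. As $v^2\le n\ts^2+CJ$, we obtain $n\ts^2\ge v^2/2\ge\Lambda J/2$, and so $n\ge c\Lambda J$. The integer $q=\lceil n\Lambda^{-3/4}\rceil$ then satisfies $J\le q\le n$, and
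\[
qs^2\ts^2\ge\Lambda^{-3/4}t^2/2\ge\Lambda/2,\qquad|s|\sqrt J\,q/n\le2\Lambda^{-1/4}.
\]
Lemma \ref{lin} with $k\ge96K$ gives the claim.

For $|s|>s_0/\rho$, Lemma \ref{quad} gives the bound $\exp(-cJ/\rho^2)$. If $J>n$, then $J/\rho^2\asymp\eps^{-2}$. If $\log^2n\le J\le n$, then $J/\rho^2\ge\frac14\log^2n$, while $\eps\ge cn^{-1/2}$. In both cases the bound is at most $C_K\eps^K$.
\end{pf}

For low frequencies we define polynomials $P_\nu$ by the formal identity
\[
\exp\Big(\sum_{k\ge3}\frac{\kappa_k}{k!}x^kw^{k-2}\Big)=\sum_{\nu\ge0}P_\nu(x)w^\nu .
\]
Thus $P_0=1$ and $P_1(x)=\kappa_3x^3/6$. The degree of $P_\nu$ is at most $3\nu$, and by Proposition \ref{cum} its coefficients are bounded by $C_\nu\eps^\nu$.

\begin{lemma}\label{low}
Let $p\ge0$ and let $\eps$ be sufficiently small, depending on $p$. For $|t|\le\Lambda$,
\[
\Big|\E e^{itW}-e^{-t^2/2}\sum_{\nu=0}^pP_\nu(it)\Big|\le C_p|t|\,\eps^{(p+1)/9}.
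\]
\end{lemma}
\begin{pf}
Take an even integer $\ell\in[\Lambda^3,2\Lambda^3]$; we may assume $\ell\ge p+3$. Put $R(x,w)=\sum_{k=3}^\ell\kappa_kx^kw^{k-2}/k!$. By Proposition \ref{cum}, $|\kappa_k|/k!\le(C\ell^2)^k\eps^{k-2}$ for $k\le\ell$. For complex $|x|\le2\Lambda$ and $|w|\le\eps^{-1/9}$, summing a geometric series gives
\begin{equation}\label{R}
|R(x,w)|\le2(C\ell^2|x|)^3\eps^{8/9}\le C|x|\Lambda^{20}\eps^{8/9}\le\frac{|x|}{2\Lambda}\le1,
\end{equation}
because $\Lambda^{21}\eps^{8/9}=\eps^{1/72}$.

Let $F(x)=\exp(x^2/2+R(x,1))=\sum_ka_kx^k$. By the relation between moments and cumulants, $a_k=\E W^k/k!$ for $k\le\ell$. Cauchy's estimate gives $|a_k|\le e^{2\Lambda^2+1}(2\Lambda)^{-k}$ for all $k$. Since $\ell$ is even, Taylor's formula yields
\[
|\E e^{itW}-F(it)|\le a_\ell|t|^\ell+\sum_{k\ge\ell}|a_k||t|^k\le3|t|e^{2\Lambda^2+1}2^{-\ell}\le C_p|t|\eps^{p+1}.
\]
By \eqref{R}, the function $w\mapsto e^{R(it,w)}-1$ is bounded by $|t|$ on the disc $|w|\le\eps^{-1/9}$. Its Taylor coefficients of orders $1,\dots,p$ are $P_1(it),\dots,P_p(it)$. Cauchy's estimate bounds the sum of the remaining terms at $w=1$ by $2|t|\eps^{(p+1)/9}$.
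\end{pf}

\section{Asymptotic distribution}\label{sdist}

The Edgeworth expansion with $p$ correction terms is $\Phi_p=\sum_{\nu=0}^pP_\nu(-d/dz)\Phi$. Its Fourier--Stieltjes transform is $e^{-t^2/2}\sum_{\nu\le p}P_\nu(it)$. For instance,
\[
\Phi_1(z)=\Phi(z)-\frac{\kappa_3}6(z^2-1)\Phi'(z).
\]
We use Esseen's smoothing inequality \cite[Section XVI.3]{F}, which for these functions reads, for any $A>0$,
\begin{equation}\label{esseen}
\sup_z|P(W\le z)-\Phi_p(z)|\le\frac1\pi\int_{-A}^A\Big|\E e^{itW}-e^{-t^2/2}\sum_{\nu\le p}P_\nu(it)\Big|\frac{dt}{|t|}+\frac{24\|\Phi_p'\|_\infty}{\pi A}.
\end{equation}

\begin{thm}\label{edge}
Let $f\in\mathcal D(M)$, $j\ge j_0$ and $n\ge2$. Then
\[
d_K(W_{n,j})\le C\eps,\qquad\text{where}\quad\eps\asymp\frac1{\sqrt{2^j+n\ts^2}}+\frac{2^{j/2}}n .
\]
If moreover $2^j\ge\log^2n$, then for every $p\ge1$
\[
\sup_z|P(W_{n,j}\le z)-\Phi_p(z)|\le C_p\eps^{p+1}.
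\]
The constants depend only on $\psi$, $M$ and $p$.
\end{thm}
\begin{pf}
We treat the first assertion as the case $p=0$. The $\nu$-th term of $\Phi_p$ is $O(\eps^\nu)$ uniformly in $z$, so the claim is trivial unless $\eps$ is small. Apply \eqref{esseen} with $p'=9(p+2)$ in place of $p$. Take $A=s_0/\eps$ if $p=0$ and $A=\eps^{-p-1}$ otherwise.

By Lemma \ref{low}, the integral over $|t|\le\Lambda$ is at most $C_p\Lambda\eps^{p+2}$. For $\Lambda\le|t|\le A$ both transforms are $O(\eps^{p+2})$, by Proposition \ref{high} and by the Gaussian factor. This range contributes at most $C_p\eps^{p+2}\log A$. The last term of \eqref{esseen} and $\|\Phi_{p'}-\Phi_p\|_\infty$ are both $O(\eps^{p+1})$.
\end{pf}

We turn to lower bounds. Skewness and a wrong variance affect the imaginary and the real part of the characteristic function respectively, so they cannot cancel.

\begin{lemma}\label{lower}
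For every $\eta\ge0$,
\[
d_K(\sqrt{1+\eta}\,W)\ge c\big(\min\{\eta,1\}+|\kappa_3|\big)-C\eps^2 .
\]
\end{lemma}
\begin{pf}
As $|\kappa_3|\le C\eps$, we may assume that $\eps$ is small. Fix a smooth function $b\ge0$, $b\not\equiv0$, supported in $(0,1)$. The function $x\mapsto\int e^{itx}b(t)dt$ has an integrable derivative. Integrate it against the difference between the law of $W$ and the normal law with mean $0$ and variance $(1+\eta)^{-1}$. Integration by parts gives
\[
\Big|\int\big(\E e^{itW}-e^{-t^2/(2+2\eta)}\big)b(t)\,dt\Big|\le Cd_K(\sqrt{1+\eta}\,W).
\]
By Lemma \ref{low} with $p=17$, we have $\E e^{itW}=e^{-t^2/2}(1-i\kappa_3t^3/6)+O(\eps^2)$ on $[0,1]$. Up to $O(\eps^2)$, the real part of the integral has modulus at least $c\min\{\eta,1\}$, and the imaginary part has modulus at least $c|\kappa_3|$.
\end{pf}

If $\ts>0$, then by \eqref{K2} the statistic of \cite{CDW} is
\begin{equation}\label{eta}
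Z_{n,j}=\sqrt{1+\eta}\,W_{n,j},\qquad\eta=\frac{\E h_{12}^2}{2(n-1)\ts^2}\asymp\frac J{n\ts^2}.
\end{equation}

\begin{proposition}\label{Z}
There is $j_1=j_1(\psi,M)$ such that for $f\in\mathcal D(M)$, $j\ge j_1$, $n\ge2$ and $\ts>0$,
\[
c\min\{1,\eta+|\kappa_3|\}\le d_K(Z_{n,j})\le C\min\big\{1,\eta+(n\ts^2)^{-1/2}\big\}.
\]
\end{proposition}
\begin{pf}
If $\eta\le1$, then $J\le Cn$, and therefore
\begin{equation}\label{epseta}
\eps^2\le C/(n\ts^2)\le C\eta/J .
\end{equation}
The upper bound follows from this, from Theorem \ref{edge} and from $|\Phi(z/\sqrt{1+\eta})-\Phi(z)|\le C\eta$.

Choose a small constant $\eps_1$ and then a large $j_1$. If $\eps\le\eps_1$, the term $C\eps^2$ in Lemma \ref{lower} is at most half of $c\min\{\eta,1\}$. For $\eta>1$ this holds by the choice of $\eps_1$, and for $\eta\le1$ by \eqref{epseta}. The lower bound follows in this case.

If $\eps>\eps_1$ and $j\ge j_1$, then $n^2\le CJ$ by Lemma \ref{basic}. Now $L_{n,j}=0$ whenever all distances between sample points are at least $S/J$. This event has probability at least $\prod_{i<n}(1-2iSM/J)\ge c$. So $Z_{n,j}$ has an atom of mass at least $c$, and $d_K(Z_{n,j})\ge c/2$.
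\end{pf}

\section{Enrichment procedure}

We can now prove the main theorem. The only effect of the enrichment that it needs is $f_*>0$. In this section the constants may depend on $f$.

\begin{thm}\label{main}
Take any regular wavelet basis. Let $f$ be a piecewise-smooth density with $id(f)=m\le d$ and $f_*>0$. There are $N,c,C>0$ such that the following holds for all $j\ge N$ and $n\ge2$.
\begin{itemize}
\item[(i)] We have
\[
c\min\Big\{1,\frac{2^{j(2m+2)}}n\Big\}\le d_K(Z_{n,j})\le C\min\Big\{1,\frac{2^{j(2m+2)}}n+\frac{2^{j(m+1/2)}}{\sqrt n}\Big\}.
\]
\item[(ii)] If $m\ge1$, or if $m=0$ and $C_\psi\delta_f<3f_*$, then the upper bound in {\rm(i)} is the exact order, that is, \eqref{new} holds.
\item[(iii)] If $m\ge1$ and $2^j\le n$, then $d_K(W_{n,j})\asymp\big(2^j+n2^{-j(2m+1)}\big)^{-1/2}$.
\end{itemize}
\end{thm}
\begin{pf}
By Lemma \ref{ps}, $\ts^2\asymp J^{-2m-1}$, so $\eta\asymp J^{2m+2}/n$. Part (i) now follows from Proposition \ref{Z}.

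In both cases of (ii) we have $C_\psi\delta_f<3f_*$. By \eqref{limits}, $3\ts^2/\theta_j-\|g\|_\infty\ge c$ for large $j$. Lemma \ref{third} then gives $K_3\ge cn\ts^2-CJ$ for $n\ge3$. If $\eta$ is below a sufficiently small constant, then $n\ge3$, $v^2\asymp n\ts^2$ and
\[
\kappa_3\ge c(n\ts^2)^{-1/2}\asymp J^{m+1/2}/\sqrt n .
\]
In this case Proposition \ref{Z} gives the lower bound. Otherwise $d_K(Z_{n,j})\ge c$ by (i).

In (iii) we have $\|g\|_\infty\to0$, so Lemma \ref{third} gives $K_3\ge c(n\ts^2+J)$. Since $\rho\le2$, this means $\kappa_3\ge c\eps$. Also $\eps\le CJ^{-1/2}$. Lemma \ref{lower} with $\eta=0$ and Theorem \ref{edge} give $d_K(W_{n,j})\asymp\eps$.
\end{pf}

The densities considered in \cite{CDW} are piecewise-smooth, have index at most $d$ and are supported in $[-1,1]$. As in the proof of their theorem, an enriched sample means $n$ independent observations from
\[
f_\lambda=(1-\lambda)f+\lambda\xi,\qquad\xi(x)=\mathrm{const}\cdot(9/4-x^2)_+^{d+3},\qquad0<\lambda<1 .
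\]
The density $f_\lambda$ has the same index and defects as $f$. Moreover $(f_\lambda)_*\ge\lambda\xi(1)>0$ and $\delta_{f_\lambda}=(1-\lambda)\delta_f$. Thus part (i) always applies to $f_\lambda$. Part (ii) applies for every $\lambda$ if $m\ge1$, and for $\lambda$ close to $1$ if $m=0$. Part (i) alone gives the sharp form of \eqref{old}.

\begin{corollary}
Take any regular wavelet basis and an enriched sample from a piecewise-smooth density of index $m\le d$ supported in $[-1,1]$. Let $0<C_1\le C_2$. For $j\ge N$ and $n\ge C_12^{j(2m+3)}$,
\[
d_K(Z_{n,j})\le Cn^{-1/(2m+3)} .
\]
If also $n\le C_22^{j(2m+3)}$, then $d_K(Z_{n,j})\ge cn^{-1/(2m+3)}$. For any sequence $j=j(n)\ge N$, we have $d_K(Z_{n,j})\to0$ if and only if $n2^{-j(2m+2)}\to\infty$.
\end{corollary}

\begin{remark}
In \cite{CDW} the level $N$ depends on $f$, but the constant in \eqref{old} does not. The corollary implies that statement too, since the gain in the exponent absorbs our constant once $N$ is enlarged.
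\end{remark}

\begin{example}\label{ex}
Let $d\ge2$ and let $f(x)=\frac34(1-x^2)_+$, the density of \cite[Example 5.1]{CDW}, without enrichment. Here $m=1$ and $f_*=0$. The function $Q_jf$ vanishes at distance more than $S/J$ from $\pm1$, and $f\le C/J$ within that distance. So \eqref{theta} gives $0<\ts^2\le CJ^{-4}$ for large $j$. For $n\asymp2^{5j}$ we get $\eta\ge c$ from \eqref{eta}, and $d_K(Z_{n,j})\ge c$ by Proposition \ref{Z}. For the same sample Theorem \ref{edge} gives $d_K(W_{n,j})\le Cn^{-1/10}$.
\end{example}

\section{Smoothness test}

To use Theorem \ref{edge} in a test we estimate $K_2$ and $K_3$. We do this from a second, independent sample of size $n\ge9$ from $f$, for instance by halving the data.

Each expectation in \eqref{K2} and \eqref{K3} is of the form $I(\Gamma)$. Give every member of $\Gamma$ two new variables $y,y'$ of its own, and replace the factors $g(x)$ and $h(x,x')$ respectively by
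\begin{equation}\label{subst}
\begin{aligned}
G_j(x,y')-G_j(y,y')&=g(x)-g(y)+h(x,y')-h(y,y'),\\
G_j(x,x')-G_j(x,y')-G_j(y,x')+G_j(y,y')&=h(x,x')-h(x,y')-h(y,x')+h(y,y').
\end{aligned}
\end{equation}
The product of the left-hand sides has at most nine variables, does not involve $f$, and has mean $I(\Gamma)$. Let $\hat I(\Gamma)$ be its average over all choices of distinct points of the second sample. Substituting these averages in \eqref{K2} and \eqref{K3} defines unbiased estimators $\hat K_2$ and $\hat K_3$.

\begin{lemma}\label{var}
If $f\in\mathcal D(M)$, $j\ge j_0$ and $J\le n$, then $\Var\hat K_2+\Var\hat K_3\le Cv^2$, where $C=C(\psi,M)$.
\end{lemma}
\begin{pf}
For $J\le n$, Lemma \ref{diagram} gives $|I(\Gamma)|\le Cv^2n^{\gamma(\Gamma)-1}$ for all diagrams with at most six members. Let $\Gamma$ have at most three members and cycle rank $\gamma$, and let $U_\Gamma$ be the average of $\prod_{e\in\Gamma}Y_e$ over all injective labellings of its vertices.

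Two copies of $\Gamma$ without a common vertex are independent. The proportion of pairs of copies with exactly $a\ge1$ common vertices is at most $Cn^{-a}$. The union of such a pair has cycle rank at most $2\gamma+a-1$, and so does a disjoint union. Hence the covariance of the pair is at most $Cv^2n^{2\gamma+a-2}$. It follows that $\Var U_\Gamma\le Cv^2n^{2\gamma-2}$.

On the right-hand sides of \eqref{subst} every new edge has an endpoint used by no other member. So $\hat I(\Gamma)$ is a signed sum of at most $64$ statistics $U_{\Gamma'}$ with $\gamma(\Gamma')\le\gamma(\Gamma)$. Finally, the coefficient of $I(\Gamma)$ in \eqref{K2} or \eqref{K3} is $O(n^{1-\gamma(\Gamma)})$.
\end{pf}

For $0<\alpha<1$ and $z_\alpha=\Phi^{-1}(\alpha)$ we take the Cornish--Fisher critical value
\[
\hat q_\alpha=z_\alpha\sqrt{\hat K_2}+\frac{z_\alpha^2-1}6\,\frac{\hat K_3}{\hat K_2},
\]
with $\hat q_\alpha=0$ if $\hat K_2\le0$.

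\begin{thm}\label{level}
Let $f\in\mathcal D(M)$, $j\ge j_0$, $n\ge9$ and $\log^2n\le2^j\le n$. Then
\[
\Big|P\Big(L_{n,j}\le\theta_j+\frac{2\hat q_\alpha}n\Big)-\alpha\Big|\le\frac{C}{2^j+n\ts^2},
\]
where $C$ depends only on $\psi$, $M$ and $\alpha$.
\end{thm}
\begin{pf}
Here $\eps\asymp1/v$, and the event in question is $W\le\hat q_\alpha/v$. Put
\[
D_2=\hat K_2/v^2-1,\qquad D_3=(\hat K_3-K_3)/v^2,\qquad R=\eps^2+D_2^2+D_3^2 .
\]
Then $\E D_2=0$, and $\E R\le C\eps^2$ by Lemma \ref{var}. If $|D_2|\le1/2$ and $|D_3|\le1$, then
\[
\frac{\hat q_\alpha}v=z_\alpha\sqrt{1+D_2}+\frac{z_\alpha^2-1}6\,\frac{\kappa_3+D_3/v}{1+D_2}
=z_\alpha+\frac{z_\alpha}2D_2+\frac{z_\alpha^2-1}6\kappa_3+O(R).
\]
By Theorem \ref{edge} with $p=1$, the conditional probability of the event given the second sample is
\[
\Phi_1(\hat q_\alpha/v)+O(\eps^2)=\alpha+\tfrac12z_\alpha\Phi'(z_\alpha)D_2+O(R).
\]
If $|D_2|>1/2$ or $|D_3|>1$, then $R\ge1/4$ and $|D_2|\le2R$, so the conditional probability is again of the form on the right. Taking expectations completes the proof.
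\end{pf}

When $f_*>0$ and $n\asymp2^{j(2m+3)}$, the error in Theorem \ref{level} is $O(n^{-2/(2m+3)})$.

Now fix $0\le\mu\le d$ and $\Delta_1>0$. As in \cite{CDW}, consider piecewise-smooth densities having a defect with $|\Delta(a)|\ge\Delta_1$, and the hypotheses
\[
H_0:\ id(f)\le\mu\qquad\text{against}\qquad H_1:\ id(f)\ge\mu+1 .
\]
By Theorem \ref{wavelet} we can choose a number $b$ with $0<b<\Delta_1^2\omega_\mu^*$.

\medskip
\noindent\textbf{Smoothness test:} Reject $H_0$ if
\[
L_{n,j}\le b\,2^{-j(2\mu+1)}+\frac{2\hat q_\alpha}n .
\]

\begin{corollary}
Take any regular wavelet basis and samples without enrichment. Let $j=j(n)$ satisfy $2^j\ge\log^2n$ and $n2^{-j(2\mu+3/2)}\to\infty$. For each $f$ in $H_0$ the rejection probability is at most $\alpha+O(2^{-j})$. For each $f$ in $H_1$ it tends to $1$.
\end{corollary}
\begin{pf}
Under $H_0$, \eqref{theta} gives $\theta_j\ge bJ^{-2\mu-1}$ for large $j$, and Theorem \ref{level} applies. Under $H_1$ the function $f^{(\mu)}$ is Lipschitz, so $\beta_{jk}=O(J^{-\mu-3/2})$ and $\theta_j=O(J^{-2\mu-2})$. Moreover
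\[
v/n\le C\big(\sqrt J/n+\sqrt{\theta_j/n}\big)\le C\big(\sqrt J/n+\theta_j\big)=o(J^{-2\mu-1}).
\]
By Lemma \ref{var}, $\hat q_\alpha=O_P(v)$. Hence $L_{n,j}-2\hat q_\alpha/n=\theta_j+O_P(v/n)=o_P(J^{-2\mu-1})$.
\end{pf}

\end{document}
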